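# Mean-Field Oscillator Ising Machines: Sharp Thresholds for Convergence and Binarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behavior of the totally symmetric mean-field oscillator Ising machine with coupling $K$ and injection strength $K_s$. Venkatakrishnan, Emerick, Bamieh and Bullo showed that only binarized fixed points can be stable when $K/K_s\neq-2$. They left open whether trajectories converge and whether typical ones reach a stable state. We answer both questions. All trajectories converge if and only if $-2<K/K_s\le2$, and all trajectories with non-atomic initial data converge if and only if $K/K_s\ne-2$. Every non-atomic trajectory reaches a strictly stable binarized state if $K/K_s>-\sqrt3$, and this fails whenever $K/K_s<-\sqrt3$. A Baire-generic trajectory reaches such a state for every parameter value. As an application, dense homogeneous random networks with $K/K_s>-\sqrt3$ binarize exactly with probability tending to one.

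## 1. Introduction

Many hard combinatorial problems can be encoded as the minimization of an Ising Hamiltonian $\frac12\sum A_{ij}\sigma_i\sigma_j$ over $\sigma\in\{\pm1\}^N$. An oscillator Ising machine (OIM) [2] replaces each spin by a phase. With the usual scaling for dense networks, it runs the gradient flow

$$\dot\theta_i=\frac1N\sum_jA_{ij}\sin(\theta_i-\theta_j)-K_s\sin2\theta_i,\qquad K_s>0.\tag{1.1}$$

The machine returns spins $\sigma_i=\cos\theta_i$ provided that the flow converges to a *binarized* state, one with all phases in $\{0,\pi\}$.

Theoretical work on (1.1) has concentrated on the stability of fixed points [3, 4, 5]. The closest work to ours is that of Venkatakrishnan, Emerick, Bamieh and Bullo [1], who study the mean-field limit with constant coupling $K$. They prove that trajectories accumulate on fixed points with at most four clusters. For $K/K_s\ne-2$ they show that a directional local minimum of the energy must be binarized, and they find the stability range of each binarized state [1, Theorems 5.2 and 5.3]. These results do not say where a given trajectory goes. The energy satisfies no Łojasiewicz inequality, and both convergence and generic convergence to stable states are left open in [1, Section 3.4].

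Two other lines of work supply ideas that we use. The first concerns identical Kuramoto oscillators, the case $K_s=0$. Their mean-field asymptotics are treated in [6], and their cross-ratios are conserved [7]. We use the rate at which the injection changes these cross-ratios.

The second concerns the scalar equation $\partial_tu=-f(u)+\int f(u)$. Its solutions converge under a nondegeneracy condition that excludes curves of equilibria with fixed masses [8, 9], and for bistable $f$ they converge from non-atomic data [10]. Park and Pego [11] showed that convergence can otherwise fail, and our non-convergent examples adapt their mechanism. In the OIM the mean field is two-dimensional, curves of equilibria with fixed masses do exist, and attracting and repelling clusters collide along them. Controlling these collisions is the main difficulty.

Our contributions are as follows. An initial condition is *non-atomic* if no single phase carries positive mass, as is the case for every probability density.

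1. **Mean-field model.**
   - (a) Every trajectory converges if and only if $-2<K/K_s\le2$ (Theorem 5.3).
   - (b) Every non-atomic trajectory converges if and only if $K/K_s\ne-2$. The limit has at most two clusters (Theorem 5.3).
   - (c) If $K/K_s>-\sqrt3$, every non-atomic trajectory converges to a strictly stable binarized state. This range includes all repulsive couplings, and the constant $-\sqrt3$ is sharp (Theorem 6.1).
   - (d) For every $K/K_s$, including the value $-2$ excluded in [1], a residual set of initial conditions converges to strictly stable binarized states (Theorem 6.1).

2. **Finite networks.** For $K/K_s>-\sqrt3$, dense homogeneous random networks started from random phases converge to an exactly binarized state with probability tending to one (Theorem 7.1). This includes the Erdős–Rényi ensembles studied numerically in [1].

Sections 2–4 introduce the model, the dynamical tools and the fixed points. Section 8 discusses what remains open. The longer proofs are in the appendices.

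## 2. Mean-Field Model and Problem Description

We rescale time so that $2K_s=1$ and put
$$\kappa:=K/(2K_s).$$
The Lagrangian model of [1] is the following equation on $\Theta=L^2([0,1];\mathbb T)$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$:

$$\partial_t\theta(x)=\int_0^1\kappa\sin(\theta(x)-\theta(y))\,dy-\sin\theta(x)\cos\theta(x).\tag{2.1}$$

Its right-hand side is Lipschitz in $L^2$ and smooth in $L^\infty$. Convergence of a trajectory means convergence in $\Theta$.

Let $\rho_t$ be the law of $\theta(t)$; laws are compared in the 2-Wasserstein distance. Write $\langle f\rangle=\int f\,d\rho_t$, $c=\cos\theta$ and $s=\sin\theta$. The order parameter is $z=X+iY=\langle e^{i\theta}\rangle$, and we call $h=\kappa\bar z$ the *field*. Every oscillator follows $v_t:=v_{h(t)}$, where

$$v_h(\theta)=\operatorname{Im}(he^{i\theta})-sc=\kappa(Xs-Yc)-sc.\tag{2.2}$$

Let $\Phi_t$ be the flow of $v_t$, lifted to $\mathbb R$ when convenient. A *particle* is a point $p\in\mathbb T$ with phase $\Phi_t(p)$, and sets of particles are weighed by $\rho_0$. With $\|v\|^2=\langle v_t^2\rangle$, the energy satisfies

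$$E=\tfrac\kappa2|z|^2+\tfrac12\langle s^2\rangle,\qquad \dot E=-\|v\|^2.\tag{2.3}$$

A law is a fixed point exactly when it is supported on the zeros of its own velocity. Identifying $\theta$ with $w=e^{i\theta}$, we have

$$-4iw^2v_h(\theta)=F_h(w):=w^4-2hw^3+2\bar hw-1.\tag{2.4}$$

We call a state *strictly stable* if it is binarized, with mass $m$ at $0$, and satisfies the strict inequalities of [1, Theorem 5.3]:

- $m\in\{0,1\}$ and $\kappa<1$; or
- $0<m<1$, $\kappa>-1$ and $\kappa|2m-1|<1$.

**Problem 2.1.** Determine when solutions of (2.1) converge, and when the limit is strictly stable.

We use three standard results.

- **(T1)** Every gradient trajectory of a real-analytic function on a finite-dimensional flat torus converges [12]. This applies to (1.1) and to finitely supported $\rho_0$.
- **(T2)** For Lebesgue-almost every initial condition of such a flow, the Hessian at the limit is positive semidefinite [13, 14].
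- **(T3)** At a hyperbolic fixed point of a smooth vector field on a Banach space, the local stable manifold is a graph over the stable subspace with values in the unstable subspace. At any fixed point in finite dimensions, the solutions converging exponentially form an immersed manifold whose dimension is that of the stable subspace [13, 15].

## 3. Gradient Flow Structure and Limiting Behavior

This section collects three tools: consequences of energy dissipation, an identity for cross-ratios, and a nonlinear stability estimate.

### 3.1. Dissipation

Let $\Omega$ be the set of accumulation points of $\rho_t$, and $Z$ that of $h(t)$. Both sets are compact and connected.

**Lemma 3.1.**

(a) We have $\int_0^\infty\|v\|^2dt<\infty$, $\dot h\to0$, and $\partial_t\Phi_t(p)\to0$ for $\rho_0$-almost every $p$. The set $\Omega$ consists of fixed points.

(b) If $h(t)\to h_\infty$, every particle converges to a zero of $v_\infty:=v_{h_\infty}$, so the trajectory converges. At most one particle converges to a given zero at which $v_\infty'>0$.

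*Proof.* By (2.3) and Fubini's theorem, $\|v\|^2$ is integrable in time, and so is $|\partial_t\Phi_t(p)|^2$ for almost every $p$. These functions are Lipschitz in $t$, so they tend to zero. Together with $|\dot z|\le\|v\|$, this gives (a).

For (b), a point where $v_\infty\neq0$ can eventually be crossed in only one direction. Since $v_\infty$ takes both signs and has finitely many zeros, every lifted phase is bounded and converges, necessarily to a zero. Near a zero with $v_\infty'>0$, the distance between two particles eventually increases. ∎

### 3.2. Cross-Ratios

The evolution of a cross-ratio does not involve the field $h(t)$, so it can be used even when the field is unknown.

**Lemma 3.2.** Let $\theta_1<\theta_2<\theta_3<\theta_4<\theta_1+2\pi$ be the lifted phases of four particles. Put $d_{ij}=|e^{i\theta_i}-e^{i\theta_j}|$ and $\chi=d_{12}d_{34}/(d_{23}d_{14})$. Then

$$\frac d{dt}\log\chi=\frac12\,d_{13}d_{24}\cos\frac{\theta_1+\theta_2+\theta_3+\theta_4}2.\tag{3.1}$$

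*Proof.* With $g(\theta)=\frac12\operatorname{Re}(he^{i\theta})-\frac14\cos2\theta$, equation (2.2) gives
$$\frac d{dt}\log d_{ij}=\frac{v_t(\theta_j)-v_t(\theta_i)}2\cot\frac{\theta_j-\theta_i}2=g(\theta_i)+g(\theta_j)-\tfrac12\cos(\theta_i+\theta_j).$$
The terms in $g$ cancel in $\log\chi$. What remains is $-\frac12\operatorname{Re}[(w_1-w_3)(w_2-w_4)]$, where $w_j=e^{i\theta_j}$. The product in brackets equals $-d_{13}d_{24}e^{i(\theta_1+\dots+\theta_4)/2}$. ∎

### 3.3. Nonlinear Stability

At a binarized state $\theta^*$, with $\sigma=\cos\theta^*$, the second variation is

$$D^2E(\theta^*)[f,f]=\|f\|_{L^2}^2-\kappa(2m-1)\int\sigma f^2+\kappa\Big(\int\sigma f\Big)^2.\tag{3.2}$$

For $\kappa\ge0$ this is at least $(1-\kappa|2m-1|)\|f\|_{L^2}^2$. The last two terms equal $-\frac\kappa2\iint\sigma(x)\sigma(y)(f(x)-f(y))^2$. So for $\kappa<0$ the form is at least $(1+\kappa)\|f\|_{L^2}^2$, and at least $\|f\|_{L^2}^2$ if $m\in\{0,1\}$.

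As found in [1], strictly stable states therefore have a uniformly positive Hessian, although they need not be local minima in $\Theta$. They are nevertheless Lyapunov stable, even when the coupling is perturbed.

**Lemma 3.3.** Let $\theta^*$ be strictly stable, and let $C_0,\varepsilon>0$. There is $\delta>0$ with the following property. Let $W$ be a symmetric kernel with $|W|\le C_0$ and $\|W\|_{L^2\to L^2}\le\delta$. Let $\theta(t)$ solve (2.1) with $\kappa$ replaced by $\kappa+W(x,y)$. If $\|\theta(0)-\theta^*\|_{L^2}\le\delta$, then $\|\theta(t)-\theta^*\|_{L^2}<\varepsilon$ for all $t\ge0$.

The number $\delta$ depends on $\theta^*$ only through $m$, and for $\kappa>-1$ it can be chosen locally uniformly in $m$.

*Proof.* The velocity $v^*$ of $\theta^*$ has negative derivative at each occupied point. The third variation of $E$ is $O(\|f\|_\infty\|f\|_{L^2}^2)$. So we can choose $\eta,\gamma,c_0>0$ such that $\mp v^*(\theta^*(x)\pm\eta)\ge c_0$ and
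$$E(\theta^*+f)\ge E(\theta^*)+\gamma\|f\|_{L^2}^2\quad\text{whenever }\|f\|_\infty\le\eta.$$
We may assume $(|\kappa|+C_0)\varepsilon<c_0/2$. The set
$$B=\{x:|\theta(0,x)-\theta^*(x)|\ge\eta\ \text{ or }\ |(W\sigma)(x)|\ge c_0/2\}$$
has measure $O(\delta^2)$.

As long as $\|\theta(t)-\theta^*\|_{L^2}\le\varepsilon$, the velocity field driving any $x\notin B$ differs from $v^*$ by less than $c_0$. Such an oscillator stays within $\eta$ of $\theta^*(x)$. Resetting the phases on $B$ changes $E$ by $O(\delta^2)$, so
$$E(\theta(t))\ge E(\theta^*)+\gamma\|\theta(t)-\theta^*\|_{L^2}^2-O(\delta^2).$$
The perturbed energy is nonincreasing and differs from $E$ by at most $\delta/2$. Hence $E(\theta(t))\le E(\theta^*)+O(\delta)$, and $\|\theta(t)-\theta^*\|_{L^2}^2=O(\delta)$. For small $\delta$ the distance never reaches $\varepsilon$. ∎

## 4. Analysis of Equilibria

We need to know which fixed points can attract non-atomic data, and along which families of fixed points a trajectory could drift.

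### 4.1. Non-Repelling Fixed Points

Call a fixed point *non-repelling* if $v'\le0$ on its support. By Lemma 3.1(b), the limit of a convergent non-atomic trajectory is non-repelling.

Consider $m\delta_{\theta_1}+(1-m)\delta_{\theta_2}$ with $0<m<1$, and put $\psi=\theta_1+\theta_2$ and $d=\theta_1-\theta_2$. The two clusters obey

$$\dot\theta_1=\kappa(1-m)\sin d-\tfrac12\sin2\theta_1,\qquad\dot\theta_2=-\kappa m\sin d-\tfrac12\sin2\theta_2.\tag{4.1}$$

Suppose $\sin d\ne0$. Taking the difference and the sum shows that this state is a fixed point exactly when

$$\cos\psi=\kappa,\qquad\kappa(1-2m)\sin d=\sin\psi\cos d.\tag{4.2}$$

As in [1, Appendix C], the Jacobian $J$ of (4.1) then satisfies

$$\det J=\cos2\theta_1\cos2\theta_2-\kappa\cos d\,[m\cos2\theta_1+(1-m)\cos2\theta_2]=-\sin^2\psi.\tag{4.3}$$

**Lemma 4.1.** A non-repelling fixed point has at most two atoms. If it is not binarized, then either

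- it is $\delta_{\pm\pi/2}$, and $\kappa\le-1$; or
- it has two atoms with $\sin d\neq0$, and $-1\le\kappa\le-\sqrt3/2$.

*Proof.* If $v$ has three or more distinct zeros, their multiplicities are $(1,1,1,1)$ or $(2,1,1)$. The sign of $v'$ alternates along the simple zeros, so at most two zeros have $v'\le0$.

A single atom lies at a multiple of $\pi/2$, and at $\pm\pi/2$ it has $v'=\kappa+1$. Two antipodal atoms lie at $\{0,\pi\}$ or at $\{\pm\pi/2\}$. The second case is excluded because $v'(\pi/2)+v'(-\pi/2)=2$.

In the remaining case (4.2) holds, and $v'(\theta_1)=\kappa m(1-\cos d)+\sin\psi\sin d$. Eliminating $m$, and treating $\theta_2$ in the same way, gives

$$v'(\theta_{1,2})=\frac{1-\cos d}2\Big(\kappa\pm\sin\psi\,\frac{2+\cos d}{\sin d}\Big).\tag{4.4}$$

Now $2+\cos d\ge\sqrt3|\sin d|$, with equality at $d=2\pi/3$. If both values in (4.4) are nonpositive, then $-\kappa\ge\sqrt{3(1-\kappa^2)}$, so $\kappa\le-\sqrt3/2$. ∎

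### 4.2. Curves of Fixed Points with Constant Masses

Let $\kappa\ne0$, and let $\mathbf m=(m_1,\dots,m_4)$ be nonnegative with sum one. Let $V(\mathbf m)\subset\mathbb C^4$ be the algebraic set of points $(w_1,\dots,w_4)$ such that

$$\prod_j(w-w_j)=w^4-Pw^3+Qw-1,\qquad P=2\kappa\sum_j\frac{m_j}{w_j},\quad Q=2\kappa\sum_jm_jw_j.\tag{4.5}$$

Call a point *physical* if $|w_j|=1$ whenever $m_j>0$. By (2.4), a physical point represents the fixed point $\sum m_j\delta_{w_j}$, whose field is $P/2$. By the *roots* of a fixed point we mean those of $F_h$.

A *sliding curve* is an irreducible curve in some $V(\mathbf m)$ with infinitely many physical points. Let $\mathcal F$ be the set of fixed points represented by physical points of sliding curves.

For $|\kappa|\ge1$, put $n=\frac12(1-1/|\kappa|)$ and let $\mathcal A$ be the family

$$\begin{aligned}&\tfrac1{2\kappa}(\delta_\alpha+\delta_{-\alpha})+n(\delta_0+\delta_\pi),&&0\le\alpha\le\pi,&&\text{if }\kappa\ge1,\\&\tfrac1{2|\kappa|}(\delta_\alpha+\delta_{\pi-\alpha})+n(\delta_{\pi/2}+\delta_{-\pi/2}),&&|\alpha|\le\pi/2,&&\text{if }\kappa\le-1.\end{aligned}\tag{4.6}$$

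**Lemma 4.2.** Each $V(\mathbf m)$ has dimension at most one, and $\mathcal F$ is compact. If $|\kappa|<1$, then $\mathcal F=\emptyset$. If $|\kappa|=1$, then $\mathcal F\subset\mathcal A$. If $|\kappa|>1$, then:

(a) there is $\mu>0$ such that every member of $\mathcal F$ is $\sum m_j\delta_{w_j}$, summed over its four roots with multiplicity, with all $m_j\ge\mu$;

(b) only finitely many members have a multiple root, and none has a quadruple root;

(c) $\mathcal F$ lies in the union of $\mathcal A$ and a compact set whose members have no triple root.

*Proof.* See Appendix A. ∎

## 5. Convergence of Trajectories

We first show that a trajectory which fails to converge must drift along $\mathcal F$. This is the analogue of the nondegeneracy argument of [8, 9].

**Proposition 5.1.** If $h(t)$ does not converge, then $\kappa\ne0$ and $\Omega\subset\mathcal F$.

*Proof.* If $\kappa=0$ then $h\equiv0$, so $\kappa\neq0$. Call $h^*\in Z$ *regular* if the number of distinct roots of $F_h$ is constant for $h\in Z$ near $h^*$. This number is lower semicontinuous and bounded, so regular points are dense in $Z$.

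Let $\rho_{t_k}\to\rho^*$ with $t_k\to\infty$, and suppose first that the field $h^*$ of $\rho^*$ is regular. Surround the distinct roots of $F_{h^*}$ by disjoint discs. Choose $r_0,c_0>0$ so that $Z$ has a point farther than $r_0$ from $h^*$, and so that for $|h-h^*|\le r_0$:

- $|v_h|\ge c_0$ outside the discs;
- if $h\in Z$, each disc contains exactly one distinct root of $F_h$, with unchanged multiplicity.

Given $0<r<r_0$, let $t_k'$ be the first time after $t_k$ at which $|h(t)-h^*|=r$. A particle whose speed stays below $c_0$ cannot leave its disc during $[t_k,t_k']$. By Lemma 3.1(a), the mass of such particles tends to one. So any accumulation point of $\rho_{t_k'}$ is a fixed point with $|h-h^*|=r$ that gives each disc the same mass as $\rho^*$ does.

Assign the mass of a multiple root to one of its copies, and let $r\to0$. We obtain distinct physical points of a single set $V(\mathbf m)$ converging to a point that represents $\rho^*$. Infinitely many of them lie on one irreducible component, which is a sliding curve. Hence $\rho^*\in\mathcal F$.

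Suppose now that $h^*$ is not regular. By density and compactness, some member of $\mathcal F$ has field $h^*$. Moreover $F_{h^*}$ has a multiple root, so $v_{h^*}$ has at most three zeros. Three points of a circle are affinely independent, so $z$ determines the masses on them. That member of $\mathcal F$ is therefore $\rho^*$. ∎

Drifting along $\mathcal F$ requires a fixed amount of mass to stay on a repelling zero. Cross-ratios let us trace this mass back to an atom of $\rho_0$, even though the repelling zero may collide with the others infinitely often.

**Proposition 5.2.** Suppose that $h(t)$ does not converge.

(a) If $|\kappa|>1$, then $\rho_0$ has an atom.

(b) If $\kappa=1$ and $\Omega$ contains neither $\delta_0$ nor $\delta_\pi$, then $\rho_0$ consists of two atoms.

*Proof.* See Appendix B. ∎

**Theorem 5.3.**

(a) Every trajectory of (2.1) converges if and only if $-2<K/K_s\le2$.

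(b) Every non-atomic trajectory converges if and only if $K/K_s\ne-2$. In that case the limit has at most two atoms.

*Proof.* Appendix C constructs a non-convergent trajectory for each $\kappa>1$ and each $\kappa\le-1$. For $\kappa=-1$ its initial law is absolutely continuous.

For $|\kappa|<1$, convergence follows from Proposition 5.1 and Lemmas 4.2 and 3.1. For $|\kappa|>1$ and non-atomic data, it follows from Proposition 5.2(a). The bound on the number of atoms is Lemma 4.1.

It remains to treat $\kappa=1$. Suppose that $h(t)$ does not converge, so that $\Omega\subset\mathcal A$. The quantity
$$e:=E-\tfrac12=\tfrac12\big(Y^2-\langle(c-X)^2\rangle\big)$$
vanishes on $\mathcal A$. It therefore decreases to zero, and it stays positive because the trajectory is not stationary. In particular $\langle(c-X)^2\rangle\le Y^2$. From $\langle cv\rangle=\langle sc(X-c)\rangle-Y\langle c^2\rangle$ we obtain
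$$|Y|\langle c^2\rangle\le\|v\|+\langle s^2\rangle^{1/2}|Y|.$$
Whenever $\langle s^2\rangle\le1/4$, this gives $|Y|\le4\|v\|$. Hence $e\le8\|v\|^2$ and $-\frac d{dt}\sqrt e\ge\|v\|/(2\sqrt8)$ at those times.

The trajectory thus has finite total length in the region $\langle s^2\rangle\le1/4$. If it accumulated at $\delta_0$ or $\delta_\pi$, it would converge there. So Proposition 5.2(b) applies, and (T1) gives convergence, a contradiction. ∎

## 6. Binarization

We now identify the limits. The second-order condition of [1] restricts which states can be stable. The next theorem shows that the flow reaches these states.

**Theorem 6.1.**

(a) If $K/K_s>-\sqrt3$, every non-atomic trajectory converges to a strictly stable binarized state.

(b) If $K/K_s<-\sqrt3$, some trajectory with absolutely continuous initial law does not converge to a binarized state.

(c) For every $K/K_s$, the initial conditions that converge to a strictly stable binarized state contain a dense $G_\delta$ subset of $\Theta$.

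*Proof.* See Appendix D. ∎

The threshold $-\sqrt3$ differs from the stability threshold $-2$ found in [1]. Between the two, every binarized state is strictly stable, yet some densities converge to a non-binarized saddle.

## 7. Random Networks

Theorem 6.1 and Lemma 3.3 allow the limits $N\to\infty$ and $t\to\infty$ to be exchanged. A further argument shows that not even one oscillator is left unbinarized.

**Theorem 7.1.** Let $K/K_s>-\sqrt3$. In (1.1), let the weights $A_{ij}=A_{ji}$, $i<j$, be independent, have mean $K$, and be bounded uniformly in $N$. Let the initial phases be independent of $A$ and i.i.d. with a fixed absolutely continuous law $\rho_0$.

Then, with probability tending to one as $N\to\infty$, the solution converges to an exponentially stable point of $\{0,\pi\}^N$. The fraction of oscillators ending at $0$ converges in probability to the mass $m$ at $0$ of the mean-field limit started from $\rho_0$.

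*Proof.* See Appendix E. ∎

## 8. Concluding Remarks

We have answered both questions left open in [1, Section 3.4]. Convergence can fail, but except at $K/K_s=-2$ this requires an atom in the initial law. Generic trajectories binarize for every parameter value.

Three limitations remain. First, at the single value $K/K_s=-\sqrt3$ we know that all trajectories converge and that generic ones binarize, but not whether all non-atomic ones do. Second, for $K/K_s\le-\sqrt3$ our notion of genericity is topological, and we have no counterpart of Theorem 7.1. Third, as in [1], the limiting coupling is constant. The cross-ratio argument needs all oscillators to follow one velocity field, so general graphons will require other methods.

## Appendix A. Proof of Lemma 4.2

**Behavior at infinity.** The roots in (4.5) satisfy $|w_j|\le C(1+|P|+|Q|^{1/3})$. Substituting this into the formula for $Q$ gives $|Q|\le C(1+|P|)$. The reciprocal roots solve the same equation with $P$ and $Q$ exchanged, so also $|P|\le C(1+|Q|)$. The map $(P,Q)$ on $V(\mathbf m)$ has finite fibers, and its image is not dense in $\mathbb C^2$. Hence $\dim V(\mathbf m)\le1$.

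Take a sequence in $V(\mathbf m)$ tending to infinity. Along a subsequence, $|P|\to\infty$ and $Q/P\to u^2\ne0$. The quartic divided by $P$ tends to $-w(w^2-u^2)$. Since $\sum w_j=P$ and $\sum1/w_j=Q$, after passing to a further subsequence and renumbering we have
$$w_1=P+o(1),\qquad w_2\to u,\qquad w_3\to-u,\qquad1/w_4=Q+o(1).$$
Then (4.5) reads
$$Q=2\kappa m_1P+2\kappa(m_2-m_3)u+o(1),\qquad P=2\kappa m_4Q+2\kappa(m_2-m_3)/u+o(1).$$
Dividing by $P$ gives $u^2=2\kappa m_1$ and $2\kappa m_4u^2=1$. Adding $u^2$ times the second equation to the first gives $4\kappa(m_2-m_3)u=o(1)$. Thus

$$4\kappa^2m_1m_4=1,\qquad m_2=m_3,\qquad w_1w_4\to1/(2\kappa m_1).\tag{A.1}$$

We call $\{2,3\}$ the *inner pair* of the sequence.

Let $\Gamma$ be a sliding curve. It is unbounded, so we may number the coordinates so that (A.1) holds along some sequence in $\Gamma$. The roots along that sequence are eventually distinct. Hence only finitely many points of $\Gamma$ have a multiple root.

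**Case 1: no three masses are equal.** Every sequence as above in $\Gamma$ has inner pair $\{2,3\}$ or $\{1,4\}$. In both cases $w_1w_4$ has a finite limit. So $w_1w_4$ is a bounded regular function on $\Gamma$, and is therefore constant.

Its modulus is one at a physical point. By (A.1), $m_1=m_4=1/(2|\kappa|)$, so $|\kappa|\ge1$, and $w_1w_4=-w_2w_3=\operatorname{sgn}\kappa$. The coefficient of $w^2$ in (4.5) now gives $(w_1+w_4)(w_2+w_3)=0$. The first factor is unbounded on $\Gamma$, so $w_3=-w_2$ and $w_2^2=\operatorname{sgn}\kappa$ on $\Gamma$. All physical points of $\Gamma$ represent members of $\mathcal A$.

**Case 2: three masses equal $a$, and the remaining one is $M$.** By (A.1), $4\kappa^2aM=1$. Together with $3a+M=1$, this forces $\kappa^2\ge3$ and leaves at most two choices of $(a,M)$.

Put $\beta=2\kappa M=1/(2\kappa a)$, and let $\omega$ be the root carrying $M$. Then (4.5) becomes
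$$Q-P/\beta=(\beta-1/\beta)\omega,\qquad P-Q/\beta=(\beta-1/\beta)/\omega.$$
If $\beta^2=1$, all masses are $1/4$ and the quartic factors as $(w^2-\beta)(w^2-Pw+\beta)$. We are again in $\mathcal A$.

If $\beta^2\ne1$, then $P=\omega+\beta/\omega$, and we claim that $\Gamma$ has no point with a triple root. Comparing coefficients shows that a root $u$ of multiplicity at least three forces the roots to be $u,u,u,-u$, with $u^4=1$. In particular, quadruple roots never occur. Here $P=2u$ and $\omega=\pm u$, so $\beta^2\neq1$ gives $\beta=\pm3$.

At every physical point of $\Gamma$ we would then have $|P|\ge2$. Since $P^2=\sum w_j^2$, all the $w_j^2$ would be equal. Infinitely many points of $\Gamma$ would have a multiple root, which is impossible.

**Conclusion.** Only finitely many mass vectors occur, so there are finitely many sliding curves. The physical points of each form a compact set. For $|\kappa|>1$ all the masses found are positive. These facts and the two cases give all the assertions. ∎

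## Appendix B. Proof of Proposition 5.2

### B.1. Setup

By Proposition 5.1 and Lemma 4.2, all four roots of each $\rho\in\Omega$ lie on the unit circle. List the lifted zeros of $v_h$, with multiplicity, as a nondecreasing sequence with $\zeta_{j+4}=\zeta_j+2\pi$. The product of the roots is $-1$, and shifting the indices by one adds $2\pi$ to the sum of four consecutive terms. So there is a unique numbering with
$$\zeta_1+\zeta_2+\zeta_3+\zeta_4=3\pi,$$
and it is continuous in $h\in Z$.

By (2.4), $v_h(\theta)=4\prod_{j=1}^4\sin\frac{\theta-\zeta_j}2$. When the zeros are distinct, $v_h'$ is therefore positive at $\zeta_2$ and $\zeta_4$. On $\mathcal A$ the numbering is $(0,\alpha,\pi,2\pi-\alpha)$ or $(\alpha,\frac\pi2,\pi-\alpha,\frac{3\pi}2)$, so the masses in this order do not depend on $\alpha$.

Write $\zeta_j(t)$ and $m_j(t)$ for the zeros and masses of a point of $\Omega$ nearest to $\rho_t$. Let $D$ be the finite set of $h\in Z$ for which $F_h$ has a multiple root. In part (b), $D$ is empty. In part (a), assume for contradiction that $\rho_0$ is non-atomic.

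For each $h^*\in D$, choose $l\in\{3,4,5\}$ with $0<\zeta_l-\zeta_2<2\pi$. This is possible because there is no quadruple root. Let $i<k$ be the other two indices in $\{3,4,5\}$. At $h^*$,

$$2\zeta_2+\zeta_i+\zeta_k=5\pi-(\zeta_l-\zeta_2)\in(3\pi,5\pi).\tag{B.1}$$

Surround the distinct zeros of $v_{h^*}$ by disjoint open arcs, which we call *zones*. By (B.1), we can make them so short that (3.1) is positive whenever the four phases lie in the lifted zones of $\zeta_2,\zeta_2,\zeta_i,\zeta_k$.

Choose $\varepsilon,c_0>0$ so that the closed discs of radius $2\varepsilon$ about the points of $D$ are disjoint and do not cover $Z$, and so that on the disc about $h^*$:

- $|v_h|\ge c_0$ outside the zones;
- for $h\in Z$, each $\zeta_j(h)$ lies in the lifted zone of $\zeta_j(h^*)$;
- if $F_{h^*}$ has a triple root, every $\rho\in\Omega$ with field in the disc belongs to $\mathcal A$.

The last requirement can be met by Lemma 4.2(c).

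Call a time *good* if $\operatorname{dist}(h(t),D)\ge\varepsilon$, and *fair* if this distance is at least $\varepsilon/2$. There are arbitrarily large good times. By compactness there are $\eta,\gamma>0$ such that, at all large fair times, consecutive $\zeta_j(t)$ are at least $4\eta$ apart and $v_t'\ge\gamma$ within $2\eta$ of $\zeta_2(t)$ and of $\zeta_4(t)$.

Let $T_0$ be a large good time, and let $G$ be the set of particles whose speed is below $c_0$ for all $t\ge T_0$. Below, $o(1)$ refers to $T_0\to\infty$ and is uniform over later times. By Lemma 3.1, $\rho_0(G)=1-o(1)$.

### B.2. Passing a Collision

Let $t_2>t_1\ge T_0$ be fair times with $|h(t)-h^*|\le\varepsilon$ on $[t_1,t_2]$, for some $h^*\in D$. During this interval each particle of $G$ stays in one zone, and the order within each zone is preserved.

We claim that there are particles $r_1,\dots,r_4\in G$ such that $r_j$ is within $o(1)$ of $\zeta_j(t)$ at both $t=t_1$ and $t=t_2$. At either time, mass $m_j(t)+o(1)$ lies within $o(1)$ of $\zeta_j(t)$, and $m_j(t)\ge\mu$. For the first and last zero in a zone, take the particles of $G$ at cumulative mass about $\mu/2$ from the corresponding end of the zone. If a zone contains three zeros, we are in $\mathcal A$, so $m_j(t_1)=m_j(t_2)$ for all $j$. A particle at the median of the middle cluster at $t_1$ then lies in the middle cluster at $t_2$ too. This proves the claim. Put $r_5=r_1+2\pi$.

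Let $p,q\in G$ be within $\eta$ of $\zeta_2(t_2)$ at time $t_2$, with lifts $p<q$. Apply Lemma 3.2 to $(p,q,r_i,r_k)$. By the choice of zones, $\chi(t_1)\le\chi(t_2)$. The chords $d_{34}(t_1)$, $d_{23}(t_2)$ and $d_{14}(t_2)$ are bounded below in terms of $\eta$, and every chord is at most $2$. Therefore

$$\operatorname{dist}(\Phi_{t_1}(p),\Phi_{t_1}(q))\le C\operatorname{dist}(\Phi_{t_2}(p),\Phi_{t_2}(q)).\tag{B.2}$$

The constant $C\ge1$ depends only on $\eta$, and in particular not on $t_2-t_1$.

### B.3. Backward Iteration

Fix $T$ with $Ce^{-\gamma T}\le1/2$, taking $C=1$ if $D=\emptyset$. Then take $T_0$ large.

Let $t\ge T_0+T$ be good. Since $\dot h\to0$, all times in $[t-T,t]$ are fair, and $\zeta_2$ varies by $o(1)$ on this interval. The backward flow from $t$ to $t-T$ maps the arc of radius $\eta$ about $\zeta_2(t)$ into itself. It contracts this arc by a factor at most $e^{-\gamma T}$ and moves its center by $o(1)$.

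If $t-T$ is good, put $t'=t-T$. Otherwise let $t'\ge T_0$ be the last good time before $t-T$, and apply (B.2) on $[t',t-T]$.

Consider the particles of $G$ that are within $\eta$ of $\zeta_2(t)$ at time $t$. In both cases their mutual distances at time $t'$ are at most half of those at time $t$. They also lie within $Ce^{-\gamma T}\eta+o(1)\le\eta$ of $\zeta_2(t')$. In the second case this follows by applying (B.2) with $r_2$ as one of the two particles. So the step can be repeated until we reach a time in $[T_0,T_0+T)$.

For (a), keep $T_0$ fixed and let $t\to\infty$ through good times. At time $t$, a subset of $G$ of mass at least $\mu/2$ lies in an arc about $\zeta_2(t)$ whose length tends to zero. By the iteration, and because the backward flow is uniformly Lipschitz on $[0,T_0+T]$, the diameter of this set at time $0$ also tends to zero. Hence $\rho_0$ has an atom.

For (b), every time is good and $G$ is not needed. Take $t=T_0+jT$ and let $j\to\infty$. The iteration shows that $\rho_{T_0}$ has an atom of mass at least $1/2$ within $\eta$ of $\zeta_2(T_0)$. The same argument applies to $\zeta_4$. So $\rho_{T_0}$, and hence $\rho_0$, consists of two atoms. ∎

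## Appendix C. Non-Convergent Trajectories

Following the mechanism of Park and Pego [11], we release geometrically decreasing masses from a repelling position, alternately in opposite directions.

Put $\omega_1=1/4$ and $\omega_j=\frac32\,2^{-j}$ for $j\ge2$. Let $\Lambda_k=\sum_{j\ge k}\omega_j$. Then
$$\sum_{j\ge1}\omega_j=1,\qquad\sum_{j\ge1}(-1)^j\omega_j=0,\qquad\sum_{j\ge k}(-1)^j\omega_j=\frac{(-1)^k}3\Lambda_k\quad(k\ge2).$$
In each case below we define an initial phase function depending continuously, in the supremum norm, on offsets $a_j\in[0,1/2]$. We also define a linear function $b(t)$ of $z(t)$, and prove for each $k\ge2$:

$$a_j>0\text{ for }j<k\ \text{ and }\ a_j=0\text{ for }j\ge k\quad\Longrightarrow\quad b(t)\to(-1)^k/3.\tag{C.1}$$

This suffices. Given positive $a_1,\dots,a_{k-1}$, (C.1) and continuous dependence provide $T_k>k$ and $\eta_k\in(0,1/2]$ such that $(-1)^kb(T_k)>1/4$ whenever $a_j\le\eta_k$ for all $j\ge k$. Choose $0<a_k\le\min_{2\le i\le k}\eta_i$ and continue. For the resulting sequence, $b(t)$ has no limit.

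**Case 1: $\kappa>1$.** Split mass $1/\kappa$ equally between $\pm\pi/2$, and call this group $0$. For $j\ge1$, split mass $(1-1/\kappa)\omega_j$ equally between $\pm(\pi/2-(-1)^ja_j)$. By symmetry $Y\equiv0$.

Put $b=\kappa X$. Let $c_j$ be the cosine of group $j$, and $u_j=\operatorname{artanh}c_j$. Then $\dot u_j=c_j-b$. Under the hypothesis of (C.1),

$$\frac{\dot u_0}{\kappa-1}=\sum_{1\le j<k}\omega_j\big((-1)^j-c_j\big)+\Lambda_k\Big(\frac{(-1)^k}3-c_0\Big).\tag{C.2}$$

For $1\le j<k$, the difference $u_j-u_0$ has sign $(-1)^j$ and increasing modulus. By (T1), $c_0$ has a limit $c^*$.

If $c^*=1$, the even terms of the sum in (C.2) tend to zero and the odd ones are negative. Then $\dot u_0<0$ eventually, which is incompatible with $u_0\to+\infty$. The case $c^*=-1$ is excluded in the same way.

So $u_0$ converges. The equation $\frac d{dt}(u_j-u_0)=\tanh u_j-\tanh u_0$ then forces $c_j\to(-1)^j$ for $1\le j<k$. The right-hand side of (C.2) converges, necessarily to zero. Hence $c^*=(-1)^k/3$ and $b=c_0-\dot u_0\to c^*$.

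**Case 2: $\kappa\le-1$.** Put mass $\frac12(1-1/|\kappa|)$ at each of $\pm\pi/2$. For $j\ge1$, spread mass $\omega_j/|\kappa|$ uniformly over the arc $(-1)^j[\pi/2-2a_j,\pi/2-a_j]$ and its image under $\theta\mapsto\pi-\theta$. By symmetry $X\equiv0$, and mass at $\pm\pi/2$ does not move.

Put $b=|\kappa|Y$ and $u=\operatorname{artanh}\sin\theta$, so that $\dot u=b-\tanh u$. Assume the hypothesis of (C.1). Let $U$ and $H$ be the averages of $u$ and $\tanh u$ over the groups $j<k$. Then
$$b=(1-\Lambda_k)H+\Lambda_k\frac{(-1)^k}3,\qquad\dot U=\Lambda_k\Big(\frac{(-1)^k}3-H\Big).$$
The range of $u$ over these groups has finite, nonincreasing diameter. So $H$ is close to $\pm1$ when $\pm U$ is large, and $U$ stays bounded. All these values of $u$ are then bounded, so their diameter tends to zero. Consequently $H=\tanh U+o(1)$, and both $H$ and $b$ tend to $(-1)^k/3$.

When $\kappa=-1$ and all $a_j>0$, the initial law is absolutely continuous. ∎

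## Appendix D. Proof of Theorem 6.1

### D.1. Part (a)

By Theorem 5.3 and Lemma 4.1, the trajectory converges to a non-repelling binarized state. If $-1<\kappa\le0$, this state is strictly stable. If $\kappa>0$, the condition $v'\le0$ at the heavier atom gives $\kappa|2m-1|\le1$. We must exclude equality.

By the symmetry $\theta\mapsto\theta+\pi$, suppose that $\kappa(2m-1)=1$. Then $v_\infty=\sin\theta\,(1-\cos\theta)$. Every particle tends to $0$ or $\pi$, and those tending to $\pi$ form an open set. By order preservation, those tending to $0$ form a closed arc $I=[p_-,p_+]$. It has mass $m>0$, so $p_-<p_+$.

Lift the phases on $I$ so that they tend to zero, and put
$$\Delta=\Phi_t(p_+)-\Phi_t(p_-),\qquad r=\max_\pm|\Phi_t(p_\pm)|,$$
$$R=\int_{I^c}(1+\cos\Phi_t)\,d\rho_0,\qquad S=\int_I(1-\cos\Phi_t)\,d\rho_0.$$
All four quantities tend to zero, and $\kappa X-1=\kappa(R-S)$. Thus
$$v_t'(\theta)=\kappa(R-S)\cos\theta+\kappa Y\sin\theta+\cos\theta-\cos2\theta.$$
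The derivative of $\log\Delta$ is the average of $v_t'$ over the interval $\Phi_t(I)$. Near zero we have $\cos\theta-\cos2\theta\ge\theta^2$, and the average of $\theta^2$ over that interval is at least $r^2/4$. Using $\kappa|Y|r\le r^2/8+2\kappa^2Y^2$, we obtain for large $t$

$$\frac d{dt}\log\Delta\ge\frac\kappa2R+\frac{r^2}8-\kappa S-2\kappa^2Y^2.\tag{D.1}$$

Call a function *negligible* if, for each $\epsilon>0$, it is eventually at most $\epsilon(R+r^2)$ plus an integrable function of $t$. We show that $Y^2$ and $S$ are negligible. Then (D.1) bounds $\log\Delta$ from below, contradicting $\Delta\to0$.

**The term $Y^2$.** Equation (2.2) gives
$$\langle v\rangle=-\langle sc\rangle,\qquad(1+\kappa\langle c^2\rangle)Y=\langle s^3\rangle-\langle(\kappa X+c)v\rangle.$$
Hence $Y^2\le2\langle s^2\rangle\langle s^4\rangle+C\|v\|^2$. Since $\langle s^2\rangle\le2R+r^2$ and $\langle s^4\rangle\to0$, this is negligible.

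**The mean on $I$.** We have $\langle s(1+c)\rangle=Y-\langle v\rangle$, and $I^c$ contributes at most $R$ in modulus to the left-hand side. Also $s(1+c)=2\theta+O(\theta^3)$. Therefore
$$\Big(\int_I\Phi_t\,d\rho_0\Big)^2\le C(Y^2+\|v\|^2+R^2+r^6),$$
which is negligible.

**The spread on $I$.** Given $\epsilon>0$, non-atomicity provides $p_-<p<q<p_+$ with $\rho_0(I\setminus[p,q])\le\epsilon$. By Lemma 3.2, the cross-ratio $\chi$ of $(p_-,p,q,p_+)$ is eventually increasing.

- If $\chi\to\infty$, then $d_{23}\le\Delta/\chi=o(r)$.
- If $\chi$ is bounded, then (3.1) shows that $d_{13}d_{24}$ is integrable, and $d_{23}^2\le d_{13}d_{24}$ for large $t$.

In both cases $d_{23}^2$ is negligible. For large $t$,
$$\iint_{I\times I}(\Phi_t(\xi)-\Phi_t(\xi'))^2\,d\rho_0(\xi)\,d\rho_0(\xi')\le2d_{23}^2+8\epsilon r^2.$$
Since $\epsilon$ was arbitrary, the double integral is negligible.

Finally, $m\int_I\Phi_t^2\,d\rho_0$ equals $(\int_I\Phi_t\,d\rho_0)^2$ plus half of this double integral. As $S\le\frac12\int_I\Phi_t^2\,d\rho_0$, the function $S$ is negligible. ∎

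### D.2. Part (b)

For $\kappa=-1$, use Appendix C. For $\kappa<-1$, let $\theta^*\equiv\pi/2$. For $-1<\kappa<-\sqrt3/2$, take $d=2\pi/3$ and $\cos\psi=\kappa$. Then (4.2) has a solution with $|1-2m|<1/3$. Let $\theta^*$ be the corresponding step function on two intervals.

In both cases $v'<0$ on the clusters, by $v'(\pi/2)=\kappa+1$ or by (4.4). The linearization of (2.1) in $L^\infty$ is
$$f\mapsto v'(\theta^*)f-\kappa\int\cos(\theta^*(\cdot)-\theta^*(y))f(y)\,dy.$$
On functions with mean zero on each cluster, it is multiplication by $v'(\theta^*)<0$. On functions constant on each cluster, it is the scalar $1$ in the first case. In the second case it is $J$, whose determinant is negative by (4.3).

So $\theta^*$ is hyperbolic, and its unstable subspace consists of functions constant on each cluster. Let $f$ be small, and affine, nonconstant and of mean zero on each cluster. By (T3), there is $g$, constant on each cluster, such that the solution starting from $\theta^*+f+g$ converges to $\theta^*$. This initial condition has a bounded density, and $\theta^*$ is not binarized. ∎

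### D.3. Part (c)

The largest atom mass is upper semicontinuous on $\Theta$, and adding $\epsilon x$ to a step function makes it non-atomic. So non-atomic states form a dense $G_\delta$ set, and part (a) settles $\kappa\ge0$. Let $\kappa<0$.

We claim that, for odd $N$, almost every step function on $N$ equal intervals converges to a strictly stable state. By (T1) and (T2), we may assume that the limit has a positive semidefinite Hessian in the $N$-particle system. Its diagonal entries give $v'(\theta_i)\le\kappa/N<0$, so Lemma 4.1 applies.

The states $\delta_{\pm\pi/2}$ are unstable under rotation. Two clusters with $\sin d\ne0$ are unstable by (4.3), unless $\kappa=-1$. In that case (4.2) requires $m=1/2$, which is impossible for odd $N$. So the limit is binarized.

It is strictly stable unless $\kappa\le-1$ and $0<m<1$. At such a state the Jacobian of (4.1) has eigenvalues $-1$ and $-1-\kappa$, which excludes $\kappa<-1$.

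For $\kappa=-1$, choose one oscillator in each cluster, with phases $\phi_1\to0$ and $\pi+\phi_2\to\pi$. Since $v'<0$ at both limits, the other oscillators approach these two exponentially fast. So (4.1) holds up to $O(e^{-\lambda t})$ for some $\lambda>0$, and $\phi=\phi_1-\phi_2$ satisfies
$$\dot\phi=(1-\cos(\phi_1+\phi_2))\sin\phi+O(e^{-\lambda t}).$$
Thus $\frac d{dt}|\phi|\ge-Ce^{-\lambda t}$ for almost all large $t$. As $\phi\to0$, it follows that $\phi=O(e^{-\lambda t})$. By (4.1), the whole solution converges exponentially. The linearization has a zero eigenvalue, so by (T3) such initial conditions form a null set. This proves the claim.

These step functions are dense in $\Theta$. By Lemma 3.3 with $W=0$ and continuous dependence, for each $k$ there is an open dense set $U_k$ whose trajectories eventually stay within $1/k$ of a strictly stable state.

Consider a trajectory starting in $\bigcap_kU_k$. If $\kappa\le-1$, the only strictly stable states are the constants $0$ and $\pi$, so it converges to one of them. If $-1<\kappa<0$, it converges by Theorem 5.3 and satisfies $\langle s^2\rangle\to0$. Its limit is binarized, hence strictly stable. ∎

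## Appendix E. Proof of Theorem 7.1

After rescaling time, write the weights as $\kappa+W_{ij}$, with $W_{ii}=0$; the diagonal does not affect (1.1). We identify vectors with step functions, and $W$ with a step kernel of operator norm $\|W\|/N$. Here $o(1)$ denotes convergence to zero in probability. Since $\mathbb E\operatorname{tr}W^4=O(N^3)$, we have $\|W\|/N=o(1)$.

Let $\bar\theta_i(t)=\Phi_t(\theta_i(0))$, where $\Phi_t$ is the mean-field flow started from $\rho_0$. By Theorem 6.1(a), these i.i.d. particles almost surely have limits $\theta_i^*\in\{0,\pi\}$. The fraction of these limits at $0$ is $m+o(1)$, and $|\kappa(2m-1)|<1$. Put $\sigma_i=\cos\theta_i^*$. Since $\sigma$ is independent of $W$, Hoeffding's inequality and a union bound give

$$\max_i\frac1N\Big|\sum_jW_{ij}\sigma_j\Big|=o(1).\tag{E.1}$$

**Closeness in $L^2$.** Let $z_N(t)$ be the empirical order parameter of $\bar\theta(t)$. Then $\bar\theta$ solves the network equation up to an $L^2$ error of at most $|\kappa||z_N-z|+2\|W\|/N$, and $\mathbb E|z_N-z|\le N^{-1/2}$. By Grönwall's inequality, $\|\theta(T)-\bar\theta(T)\|_{L^2}=o(1)$ for each fixed $T$.

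Also $\mathbb E\|\bar\theta(T)-\theta^*\|_{L^2}^2\to0$ as $T\to\infty$, uniformly in $N$. We may therefore apply Lemma 3.3 from a large time $T$. It shows that the network limit $\theta^\infty$, which exists by (T1), satisfies $\|\theta^\infty-\theta^*\|_{L^2}=o(1)$.

**Closeness of every oscillator.** For a configuration $\theta$, put
$$v_i(\phi)=\frac1N\sum_j(\kappa+W_{ij})\sin(\phi-\theta_j)-\sin\phi\cos\phi.$$
The Hessian of the network energy is

$$H_{ij}=-\delta_{ij}v_i'(\theta_i)+\frac1N(\kappa+W_{ij})\cos(\theta_i-\theta_j).\tag{E.2}$$

Let $v^*(\phi)=\sin\phi\,(\kappa(2m-1)-\cos\phi)$. By (E.1), uniformly in $\theta$,

$$\max_i\|v_i-v^*\|_{C^1}\le C\|\theta-\theta^*\|_{L^2}+o(1).\tag{E.3}$$

By (T2), $H$ is almost surely positive semidefinite at $\theta^\infty$. So $v_i(\theta_i^\infty)=0$ and $v_i'(\theta_i^\infty)\le\kappa/N$ for all $i$. The only zeros of $v^*$ with nonpositive derivative are $0$ and $\pi$. Hence the rounding $\hat\theta\in\{0,\pi\}^N$ of $\theta^\infty$ satisfies $\max_i|\theta_i^\infty-\hat\theta_i|=o(1)$.

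**Exactness.** The matrix $(W_{ij}\cos(\theta_i-\theta_j))$ has norm at most $2\|W\|$. By (E.2) and (E.3), on the segment from $\theta^\infty$ to $\hat\theta$ the matrix $H$ is within $o(1)$, in operator norm, of the mean-field Hessian (3.2) at $\hat\theta$. The latter is uniformly positive, because the fraction of zeros in $\hat\theta$ is $m+o(1)$.

With probability tending to one, the energy is therefore strictly convex along this segment. Both endpoints are critical points, so $\theta^\infty=\hat\theta$, and the Hessian there is positive definite. ∎
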